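# Ideal adaptation along unknown principal directions under random signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric principal subspace regression, a multivariate regression function is a sum of scalar loading functions times unknown orthonormal directions. The existing theory estimates only the span of the directions and applies one linear smoother to every loading function. This can cost a factor of the order of the number of loading functions when their local features differ. We show that directions suitable for separate nonlinear smoothing can be found in polynomial time. We assume standard Gaussian noise, and that the coefficients of the loading functions in a given orthonormal basis have independent random signs. Their magnitudes are arbitrary. The estimator attains the ideal risk of an oracle who knows the directions, up to the usual logarithmic factor and an additive remainder. The remainder is logarithmic in the size of the signal, and is negligible on Besov classes when the number of responses is at most a small power of the sample size. No eigengap, sparsity level or identifiability condition is needed.

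**Keywords:** Dictionary learning, factor model, ideal risk, nonparametric principal subspace, wavelet thresholding.

## 1 Introduction

Multichannel recordings such as electroencephalograms are often modelled as mixtures of latent curves. Koudstaal, Yu, Kong and Yao (2019) formalize this as

$$y_i=F(x_i)+z_i\in\mathbb R^p,\qquad F(x)=\sum_{k=1}^q f_k(x)u_k,\qquad i=1,\dots,n,\tag{1}$$

with unknown orthonormal directions $u_k$ and loading functions $f_k$. They estimate the span of the $u_k$ by a singular value decomposition and then smooth the rotated responses. If the smoother has scalar rate $n^{-r}$, their risk bound is of order $q(n^{-r}+p/n)$.

Since only the span is controlled, their theorem requires *direction invariance*: the same linear smoother is used in all directions. But latent curves usually differ. One may be smooth, while others have bursts at different times. If the $u_k$ were known, one would threshold the wavelet coefficients of each $f_k$ separately and attain the ideal risk of Donoho and Johnstone (1994a) up to a logarithm. We ask whether this is possible in polynomial time when the $u_k$ are unknown.

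There are three difficulties. The singular values of $F$ may coincide, so principal components need not reveal the directions. The directions may be unidentifiable altogether. Finally, a small angular error spreads a large coefficient over all coordinates, so the precision required can far exceed that of an empirical moment.

The problem is related to dictionary learning. Donoho and Johnstone (1994b) select a basis from a finite library, but searching a net of all orthonormal bases takes exponential time. Efficient methods assume independent random supports (Spielman et al., 2012; Sun et al., 2017; Zhai et al., 2020) or small cross moments (Barak et al., 2015; Schramm and Steurer, 2017). The closest model is that of Awasthi and Vijayaraghavan (2018). They allow arbitrary sparse supports, provided that samples with random supports are also present and the nonzero values are symmetric and of comparable size. Hazan and Ma (2016) and Bhaskara and Tai (2019) need no generative model, but their error bounds grow with the size of the signal. Mesters and Zwiernik (2024) and Ribot et al. (2025) prove generic identifiability under sign symmetry and weaker conditions. We know of no earlier efficient method that attains the ideal risk for arbitrary magnitudes and arbitrary sparsity.

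Our contributions are as follows. First, for every bounded distribution that is sign symmetric in an unknown orthonormal basis, we learn a basis whose ideal risk is within an absolute constant factor of the oracle's, up to any additive tolerance. The cost is polynomial in the dimension, the inverse tolerance and the *logarithm* of the signal size. Second, we deduce an oracle inequality for model (1) under random signs, with no condition on the eigenvalues or the supports. Third, we show in examples that each loading function is estimated at its own Besov rate, and that the gain over direction invariance can be of order $q/\log n$.

The proof rests on two facts. Unless a block of coordinates can be split by a simpler statistic or gains little from rotation, the leading eigenmatrices of its fourth moment operator are block diagonal with blocks of size at most two. Also, the leakage between blocks can be removed at all scales by a short sequence of convex regressions.

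The result does not cover adversarial signs. Its polynomial exponents are large and have not been optimized, and we report no numerical experiments.

Section 2 gives the procedure, the theorems and three examples. Section 3 proves the theorems from the lemmas stated in Section 4. Section 5 treats the examples, and Section 6 proves the lemmas.

## 2 Proposed Methodology and Theoretical Guarantees

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change between lines.

Complete $u_1,\dots,u_q$ to an orthogonal matrix $U=(u_1\dots u_p)$. For $S\subseteq\{1,\dots,p\}$, put $P_S=\sum_{k\in S}u_ku_k^{\mathrm T}$ and $\theta_S=P_S\theta$.

A random vector is *sign symmetric* in an orthonormal basis if negating any one coordinate in that basis preserves its law. For a random vector $\theta$ and a fixed matrix $W$ with rows $w_k^{\mathrm T}$, the *ideal risk* is

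$$\mathcal R(W)=\sum_k E\min(\langle w_k,\theta\rangle^2,1).$$

Running times refer to real arithmetic, with Gaussian draws and symmetric eigendecompositions treated as exact.

### 2.2 Direction-specific smoothing

In model (1), let $n\ge2$ and let the $z_i$ be independent $\mathcal N(0,I_p)$. The design is arbitrary and is held fixed. The loss is

$$R_n(\hat F)=\frac1n\sum_{i=1}^n\|\hat F(x_i)-F(x_i)\|^2 .$$

Fix an orthonormal basis $\psi_1,\dots,\psi_n$ of $\mathbb R^n$, for example discrete wavelets on the ordered design. Partition its indices into levels $\mathcal J_l$ of sizes $N_l$. Let $\beta_{jk}=\sum_i\psi_j(i)f_k(x_i)$, with $\beta_{jk}=0$ for $k>q$. Then

$$Y_j=\sum_i\psi_j(i)y_i=\theta_j+Z_j,\qquad \theta_j=\sum_k\beta_{jk}u_k,$$

with independent $Z_j\sim\mathcal N(0,I_p)$.

**Assumption (random signs).** We have $\beta_{jk}=\varepsilon_{jk}a_{jk}$, where the $\varepsilon_{jk}$ are independent uniform signs, independent of the noise. The $a_{jk}\ge0$ are arbitrary numbers with $\max_j\sum_ka_{jk}^2\le A^2$ for a known $A\ge3$.

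Changing signs affects neither Besov sequence norms nor the benchmark

$$R^*=\sum_lR_l^*,\qquad R_l^*=\sum_{j\in\mathcal J_l}\sum_{k}\min(a_{jk}^2,1).$$

The quantity $R^*/n$ is the risk of an oracle who knows $U$ and keeps exactly the coefficients that exceed the noise level.

*Estimation Procedure.* Treat each level as follows, with $C_1$ as in Theorem 2.1.

*Step 1.* Put $\eta_l=p(\log A)N_l^{-1/(4C_1)}$. If $\eta_l\le1/2$, draw $\lceil N_l^{1/4}\rceil$ training indices from $\mathcal J_l$ without replacement. Apply the algorithm of Section 2.4 with tolerance $\eta_l$ to these $Y_j$, obtaining a matrix $W$. Set $W_j=I_p$ for training indices and $W_j=W$ for the others. If $\eta_l>1/2$, set $W_j=I_p$ throughout the level.

*Step 2.* Put $\hat\theta_j=W_j^{-1}\,\mathrm{soft}(W_jY_j)$, where $\mathrm{soft}$ is coordinatewise soft thresholding at $\{2\log(np)\}^{1/2}$.

The estimate is $\hat F(x_i)=\sum_j\psi_j(i)\hat\theta_j$. It does not use $q$.

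### 2.3 Theoretical guarantees

The main theorem concerns Step 1.

**Theorem 2.1.** *There are absolute constants $C_0,C_1\ge1$ with the following property. Let $\theta\in\mathbb R^p$ be sign symmetric in the unknown orthonormal basis $U$, with $\|\theta\|\le A$ and $A\ge3$. Let $y=\theta+z$, where $z\sim\mathcal N(0,I_p)$ is independent of $\theta$, and let $0<\eta\le1/2$. The algorithm of Section 2.4 uses at most $(p\log A/\eta)^{C_1}$ independent copies of $y$ and at most that many operations. It returns a $p\times p$ matrix $W$ with unit rows and $\|W^{-1}\|\le2$. With probability at least $1-\eta$,*

$$\mathcal R(W)\le C_0\,\mathcal R(U^{\mathrm T})+\eta .$$

**Remark 2.1.** The magnitudes $|\langle u_k,\theta\rangle|$ may have any bounded joint law. They may be tied, dependent or dense, and they may range over exponentially many orders of magnitude relative to $\log p$, since only $\log A$ enters the cost. The theorem does not say that $W$ is close to $U^{\mathrm T}$. Example 3 shows that no method could guarantee this.

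**Theorem 2.2.** *In the setting of Section 2.2, under the random signs assumption, $\hat F$ is computable in time polynomial in $n$ and $p$, and*

$$E\{R_n(\hat F)\}\le \frac{C\log(np)}{n}\Big[1+R^*+\sum_l\min\big\{pR_l^*,\;p^2N_l^{1-c}\log A\big\}\Big].$$

*The expectation is over the signs, the noise and the randomness of the algorithm.*

**Remark 2.2.** By Markov's inequality, for every array of magnitudes and all but a fraction $\alpha$ of the sign patterns, the risk at the resulting fixed $F$ is at most $1/\alpha$ times this bound. By conditioning, the theorem also applies to random magnitudes with any dependence, provided that they respect the bound $A$ and are independent of the signs and the noise.

**Remark 2.3.** The logarithmic factor is already present when $U$ is known. The remainder is polynomial in $p$, so the theorem is aimed at growing $q$ with $n$ polynomially larger than $p$. It does not replace the bound of Koudstaal et al. (2019) for fixed $q$ and large $p$.

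The following examples are verified in Section 5. The first two assume random signs.

*Example 1* (Local features). Let $q=p$, and let the signal occupy one level of size $N\ge(p^2\log A)^{1/c}$. At each index of that level, suppose that exactly $s\ge1$ loading functions have nonzero coefficients, each of size at least $p^{1/2}$. The pattern is arbitrary. Then $E R_n(\hat F)\le CsN\log(np)/n$. Every direction invariant procedure with a fixed linear smoother has risk at least $pN/(2n)$, even if it is given $U$.

*Example 2* (Besov classes). Take dyadic levels, $0<\pi\le2$ and $s=\min_ks_k>1/\pi-1/2$. Suppose that for all $l$ and $k\le q$,

$$\Big(\sum_{j\in\mathcal J_l}a_{jk}^\pi\Big)^{1/\pi}\le b\,n^{1/2}N_l^{-(s_k+1/2-1/\pi)} .$$

Take $A=n^2$. There are $C',c'>0$, depending only on $(b,\pi,s)$, such that for large $n$ and $p\le n^{c'}$,

$$E\{R_n(\hat F)\}\le C'\log n\sum_{k=1}^q n^{-2s_k/(2s_k+1)} .$$

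*Example 3* (No identifiability). Let $p$ be even and let $\theta$ have independent, identically distributed symmetric coordinates in a basis $(e_k)$. For every perfect matching of the indices, $\theta$ is also sign symmetric in the basis of vectors $(e_k\pm e_l)/\sqrt2$ over matched pairs. Thus the law of the data does not determine $U$.

### 2.4 Implementation and parameter tuning

Put

$$B=p\log A/\eta,\qquad \kappa=c_0\eta/p,\qquad \zeta=B^{-C_2},\qquad A'=A+4p^{1/2},$$

where $c_0$ is a small absolute constant and $C_2$ is a large one. A *batch* consists of $\lceil\zeta^{-13}\rceil$ unused copies of $y$, and $\operatorname{ave}$ is the average over the current batch. A *frame* is an $m\times p$ matrix with orthonormal rows.

The algorithm divides $\mathbb R^p$ recursively. Eigenmatrices of fourth order tensors go back to Cardoso and Souloumiac (1993). Recursion at the largest eigenvalue gap, with inherited errors entering only at second order, is due to Vempala and Xiao (2015). Diagonalizing a random linear combination is also a known device; see He and Kressner (2024). The first subroutine is in the spirit of the ellipsoid method.

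**Cleaning a frame $W$.** If $m=p$, return $H=W$ and $L=0$. Otherwise let the rows of $W_\perp$ complete $W$ to an orthogonal matrix. Start from $H=W$ and $L=\zeta W_\perp$. The matrix $H$ is the corrected frame, and $L$ records the remaining uncertainty in it. Repeat the following, with a new batch in each round.

1. For each observation put $t=Hy$, $r=Ly$ and $\rho^2=\|r\|^2+\zeta^2\|t\|^2$. *Flag* it if $\|y\|\le A'$ and $\|r\|^2\ge1+\|t\|^2$. If the flagged proportion is at most $\kappa$, return $(H,L)$.
2. Find $\hat D$ that minimizes, to within $\zeta^7$ over $\|D\|_F\le3\zeta^3$,
$$\Phi(D)=\operatorname{ave}\,\big(1+\|t-Dr\|^2/\rho^2\big)^{1/2}.$$
This function is convex and 1-Lipschitz, so projected gradient descent suffices.
3. Let $v$ be a unit leading eigenvector of $\operatorname{ave}\,1_{\rm flag}\,rr^{\mathrm T}/\|r\|^2$. Replace $(H,L)$ by $\big(H-\hat Dvv^{\mathrm T}L,\ L-\tfrac12vv^{\mathrm T}L\big)$.

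**Fourth moments.** For each $y$ in a new batch, draw independent $g_0,\dots,g_4\sim\mathcal N(0,I_p)$ with average $\bar g$, and put $y^{(i)}=y+\sqrt5(g_i-\bar g)$. Given $\theta$, these are independent $\mathcal N(\theta,5I_p)$. Let $\hat T$ be the symmetrization of

$$\operatorname{ave}\ \frac{Hy^{(1)}\otimes Hy^{(2)}\otimes Hy^{(3)}\otimes Hy^{(4)}}{\{1+(\|Hy^{(0)}\|^2+\|Ly^{(0)}\|^2)/m\}^2}.$$

Regard $\hat T$ as an operator on symmetric $m\times m$ matrices. Let $\hat T_0$ be its compression to the matrices of trace zero, and put

$$\hat\lambda=\lambda_{\max}(\hat T_0),\qquad \hat\mu=\kappa+\max\{0,\operatorname{tr}\hat T(I_m)\}/m^2 .$$

**Recursion.** Start from $W=I_p$. To *cut* $W$ along a symmetric matrix, divide an orthonormal eigenbasis of that matrix into $V_+$ and $V_-$ at the largest gap between consecutive eigenvalues. Then process the frames $V_+^{\mathrm T}W$ and $V_-^{\mathrm T}W$.

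A frame with $m\le2$ is a *leaf*. If $m\ge3$, clean $W$, compute $\hat T$, and apply the first rule that fits.

- (a) If $\lambda_{\max}\{\hat T(I_m)\}>2m\hat\mu$, cut along $\hat T(I_m)$.
- (b) If $\hat\lambda\le1000\hat\mu$, declare $W$ a leaf.

Otherwise choose $\tau\in[0.8\hat\lambda,0.9\hat\lambda]$ at distance at least $\hat\lambda/(20m^2)$ from the spectrum of $\hat T_0$. This is possible because there are fewer than $m^2$ eigenvalues. Let $X_1,X_2,\dots$ be orthonormal eigenmatrices for the eigenvalues above $\tau$, and put $\hat\Lambda=\sum_iX_i^2$.

- (c) If $\lambda_{\max}(\hat\Lambda)\le0.45$, cut along $X_1$.
- (d) If $\lambda_{\min}(\hat\Lambda)\le0.41$, cut along $\hat\Lambda$.
- (e) Otherwise let $V$ be an orthonormal eigenbasis of $\sum_ig_iX_i$, for independent standard normal $g_i$. Call $V^{\mathrm T}W$ *shattered*, and do not process it further.

**Selection.** The rows of all leaves and shattered frames form an orthogonal matrix $W_0$. The *candidates* are the leaves, together with all single rows and all pairs of rows of each shattered frame. Clean every candidate and normalize the rows of the resulting $H$. This gives one or more versions of each row of $W_0$. Using a new batch, keep for each row the version $w$ that minimizes

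$$\hat h(w)=1-\sqrt2\,\operatorname{ave}\exp(-\langle w,y\rangle^2/2).$$

The kept rows form the output.

## 3 Proofs of Main Theorems

We write $a\lessapprox b$ if $a\le B^Cb$ for an absolute constant $C$ that does not depend on $C_2$. Since $B\ge2$, taking $C_2$ large makes $B^C\zeta$ as small as we wish. We use this without further comment.

A frame $W$ with $m$ rows *tracks $S$ within $\alpha$* if $|S|=m$ and $\|WP_{S^c}\|_F\le\alpha$. Put

$$\mathcal R_S=\sum_{k\in S}E\min(\langle u_k,\theta\rangle^2,1),\qquad \mathcal B_S=E\min(\|\theta_S\|^2,|S|).$$

Call $S$ *flat* if $\mathcal B_S\le C_3(\mathcal R_S+\kappa|S|)$, where $C_3\ge2$ is the absolute constant supplied by the proof of Lemma 4.5. Any set of size at most two is flat, because then $\mathcal B_S\le2\mathcal R_S$.

*Proof of Theorem 2.1.* There are fewer than $p$ cuts and at most $p^2$ candidates. Lemma 4.1(i) then gives the bounds on sample size and running time. It also gives $\|W-W_0\|\lessapprox\zeta^4$ for the output $W$. Hence $\|W^{-1}\|\le2$.

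The initial frame tracks $\{1,\dots,p\}$ within 0. Apply Lemma 4.5 at each step of the recursion, conditionally on the past. The depth is at most $p$, so every tracking error is at most $pB^C\zeta^6\le\zeta^4$, and the lemma remains applicable. Outside an event of probability $2p\kappa+B^C\zeta$, we obtain a family of candidates with two properties:

- They partition the rows of $W_0$.
- They track, within $\zeta^4$, the parts of a partition of $\{1,\dots,p\}$ into flat sets.

Take a candidate in this family that tracks $S$, with $m=|S|$, and apply Lemma 4.1(ii) to its cleaning. By (3) and (4), with probability at least $1-3\kappa$ over $\theta$,

$$\|H\theta\|\le2\|\theta_S\|+3\zeta^3\|L\theta\|\le3\|\theta_S\|+60\zeta^3m^{1/2}.$$

The rows of $H$ have norm at least $1/2$. After normalization, their ideal risk is therefore at most

$$E\min(4\|H\theta\|^2,m)\le C(\mathcal B_S+\kappa m)\le C(\mathcal R_S+\kappa m).$$

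Summing over the family gives one version of each row, with total ideal risk at most $C\{\mathcal R(U^{\mathrm T})+\kappa p\}$.

For a unit vector $w$, the mean of $\hat h(w)$ is $h(w)=E\{1-\exp(-\langle w,\theta\rangle^2/4)\}$. Moreover,

$$\tfrac15\min(t^2,1)\le1-e^{-t^2/4}\le\min(t^2,1).$$

By Chebyshev's inequality, $|\hat h-h|\le\kappa$ for all versions, outside an event of probability $\lessapprox\zeta$. The selected rows thus satisfy

$$\mathcal R(W)\le5\sum_kh(w_k)\le C\{\mathcal R(U^{\mathrm T})+\kappa p\}.$$

This last constant does not depend on $c_0$. Choose $c_0$ so that $C\kappa p\le\eta$ and $2p\kappa\le\eta/2$. Then choose $C_2$ so that the other failure probabilities sum to at most $\eta/2$. ∎

*Proof of Theorem 2.2.* The matrix $W_j$ is independent of $(\theta_j,Z_j)$. Its rows have unit length, so given $W_j$ each coordinate of $W_jZ_j$ is standard normal. Lemma 4.7 and $\|W_j^{-1}\|\le2$ give

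$$nE\{R_n(\hat F)\}\le4\{2\log(np)+1\}\Big(1+\sum_l\mathcal I_l\Big),\qquad \mathcal I_l=E\sum_{j\in\mathcal J_l}\sum_k\min\{(W_j\theta_j)_k^2,1\}.$$

We bound $\mathcal I_l$ in two ways. First,

$$\mathcal I_l\le p\sum_{j\in\mathcal J_l}\min(\|\theta_j\|^2,1)\le pR_l^*.$$

For the second bound, write $N=N_l$, $\eta=\eta_l$ and $M=\lceil N^{1/4}\rceil$. If $\eta>1/2$, then $\mathcal I_l\le pN\le2pN\eta$.

Otherwise let $\theta$ be distributed as $\theta_j$ with $j$ uniform on $\mathcal J_l$ and with fresh signs. This law is sign symmetric in $U$, and $\mathcal R(U^{\mathrm T})=R_l^*/N$. Among $M$ independent uniform indices, a repetition occurs with probability at most $M^2/N$. So the training sample is within total variation distance $M^2/N$ of $M$ independent copies of $\theta+z$.

We have $M\ge(p\log A/\eta)^{C_1}$, and always $\mathcal R(W)\le p$. Theorem 2.1 therefore gives

$$E\,\mathcal R(W)\le C_0R_l^*/N+\eta+p(\eta+M^2/N).$$

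Given the training set and $W$, the signs at the other indices are still uniform. Hence

$$\mathcal I_l\le pM+N\,E\,\mathcal R(W)\le C_0R_l^*+Cp^2N^{1-c}\log A,\qquad c=1/(4C_1).$$

Take the smaller of the two bounds and sum over $l$. ∎

## 4 Relevant Lemmas for Main Theorems

Suppose that $W$ tracks $S$ within $\zeta^4$. Then $Q=WP_SW^{\mathrm T}$ has eigenvalues in $[1-\zeta^8,1]$. Define

$$O=Q^{-1/2}WP_S,\qquad W^*=Q^{-1}WP_S .$$

Both matrices vanish on the range of $P_{S^c}$. The vectors $o_k=Ou_k$, $k\in S$, form an orthonormal basis of $\mathbb R^m$, and "diagonal" always refers to this basis. We have

$$\|W^*-O\|+\|WP_S-O\|\le2\zeta^8,\qquad \|W^*y\|\ge\|y_S\|,\qquad W^*W^{\mathrm T}=I_m.\tag{2}$$

The first lemma says that, after cleaning, the coordinates outside $S$ rarely matter, however large they are.

**Lemma 4.1.** *(i) For any frame and any data, cleaning makes at most $J=3p^2\log(2A'^2)$ updates, and $\|H-W\|_F\le3J\zeta^4$.*

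*(ii) Suppose that $W$ tracks $S$ within $\zeta^4$. Outside an event of probability $\lessapprox\zeta$, the output satisfies*

$$H=W^*+\Delta L,\qquad\|\Delta\|_F\le3\zeta^3,\qquad\|L\|\le\zeta,\qquad\|LP_S\|\le\zeta^5\tag{3}$$

*for some matrix $\Delta$, and, for a fresh $\theta$,*

$$\operatorname{pr}\{\|L\theta\|>20(m^{1/2}+\|\theta_S\|)\}\le3\kappa.\tag{4}$$

The second lemma shows that the error in $\hat T$ is of smaller order than the tracking error $\zeta^4$. This prevents errors from multiplying along the recursion.

**Lemma 4.2.** *Assume (2)–(4). There is a random vector $\xi=\phi\,O\theta$, with $0<\phi\le1$, that is sign symmetric in $(o_k)$ and satisfies*

$$\|\xi\|^2\le25m,\qquad \mathcal B_S\le CE\|\xi\|^2+3\kappa m .$$

*With $T=E\,\xi^{\otimes4}$, we have $\|\hat T-T\|_F\lessapprox\zeta^6$ outside an event of probability $\lessapprox\zeta$.*

The next two lemmas describe $T$. Write $\xi_k=\langle o_k,\xi\rangle$ and $E_{kl}=(o_ko_l^{\mathrm T}+o_lo_k^{\mathrm T})/\sqrt2$ for $k\ne l$. Let $T_0$ be the compression of $T$ to the matrices of trace zero, and put

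$$\lambda=\lambda_{\max}(T_0),\qquad\mu=\kappa+E\|\xi\|^4/m^2.$$

**Lemma 4.3.** *(i) The matrix $T(I_m)$ is diagonal, and $\sum_kE\xi_k^4\le m(\lambda+\mu)$.*

*(ii) Suppose that $T(I_m)\preceq3m\mu I_m$, $\lambda\ge900\mu$ and $\tau\ge0.79\lambda$. Then the spectral subspace of $T_0$ above $\tau$ is spanned by some diagonal matrices and some of the $E_{kl}$. The pairs $\{k,l\}$ that occur are disjoint.*

We call an index *matched* if it belongs to one of these pairs.

**Lemma 4.4.** *Let $\Pi$ be the orthogonal projection onto a subspace as in Lemma 4.3(ii). Let $\Lambda$ be the sum of the squares of an orthonormal basis of that subspace.*

*(i) The matrix $\Lambda$ is diagonal, and $\Lambda_{kk}\ge1/2$ for matched $k$.*

*(ii) Suppose that $\Lambda\succeq0.4I_m$. Let $G$ be a standard Gaussian element of the symmetric matrices of trace zero, and let $0<\gamma<1$. With probability at least $1-Cm^3\gamma^{1/2}$, the matrix $\Pi(G)$ is block diagonal with blocks of size at most two, such that eigenvalues of different blocks differ by at least $\gamma$.*

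Together, these lemmas control one step of the recursion.

**Lemma 4.5.** *Suppose that $W$ tracks $S$ within $\alpha\le\zeta^4$, with $m\ge3$. Outside an event of probability $2\kappa+B^C\zeta$, the following hold.*

- *In case (b), $S$ is flat.*
- *In cases (a), (c) and (d), the two new frames track the two parts of a partition of $S$ within $\alpha+B^C\zeta^6$.*
- *In case (e), the rows of $V^{\mathrm T}W$ can be grouped into frames of one or two rows that track the parts of a partition of $S$ within $\alpha+B^C\zeta^6$.*

We also use two known results.

**Lemma 4.6** (Weyl; Davis and Kahan, 1970). *Let $X,\hat X$ be symmetric operators in dimension $d$ with $\|\hat X-X\|\le\gamma/4$. Order their eigenvalues decreasingly and partition the indices into groups. Suppose that, for one of the two operators, eigenvalues in different groups differ by at least $\gamma$. Then the spectral projections of each group satisfy $\|\hat P-P\|_F\le Cd^{1/2}\|\hat X-X\|/\gamma$.*

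**Lemma 4.7** (Donoho and Johnstone, 1994a). *Let $g\sim\mathcal N(0,1)$ and $K\ge2$. Soft thresholding at $(2\log K)^{1/2}$ satisfies, for all real $t$,*

$$E\{\mathrm{soft}(t+g)-t\}^2\le(2\log K+1)\{K^{-1}+\min(t^2,1)\}.$$

## 5 Details on Examples and Attained Rates

### 5.1 Local features

Here $R^*=sN$, and the remainder in Theorem 2.2 is at most $N$. This gives the upper bound.

Since $q=p$, a direction invariant procedure applies one $n\times n$ matrix $\mathsf S$ to the coefficient sequence of every direction, whichever basis it uses. Put $\bar a_j^2=p^{-1}\sum_ka_{jk}^2$, and let $e_j$ be the $j$th unit vector of $\mathbb R^n$. Averaging over signs and noise, $n$ times its risk equals

$$p\sum_j\big\{\bar a_j^2\|(\mathsf S-I_n)e_j\|^2+\|\mathsf Se_j\|^2\big\}\ge p\sum_j\frac{\bar a_j^2}{1+\bar a_j^2}\ge\frac{pN}2 .$$

### 5.2 Besov classes

Put $N_k^*=n^{1/(2s_k+1)}$ and $\alpha_k=\pi(s_k+1/2)-1>0$. Since $\min(a^2,1)\le\min(a^\pi,1)$,

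$$\sum_{j\in\mathcal J_l}\min(a_{jk}^2,1)\le\min\{N_l,\ b^\pi N_k^*(N_k^*/N_l)^{\alpha_k}\}.$$

Summing the geometric series gives $R^*\le C'\sum_kN_k^*$.

Let $N^*$ and $\alpha$ correspond to the smallest smoothness $s$. Every loading function satisfies the condition with $s$, so $R_l^*\le b^\pi pN^*(N^*/N_l)^\alpha$. On levels with $N_l>N^*p^{2/\alpha}$, the terms $pR_l^*$ sum to at most $C'N^*$. The other levels contribute at most

$$C'p^2(N^*p^{2/\alpha})^{1-c}\log n$$

to the remainder. This is at most $C'N^*$ when $p\le n^{c'}$ with $c'$ small. Finally $a_{jk}\le bn^{1/2}$, so $A=n^2$ is valid for large $n$.

### 5.3 No identifiability

Negating the coordinate along $e_k-e_l$ swaps $\theta_k$ and $\theta_l$. Negating the coordinate along $e_k+e_l$ swaps them and changes both signs. Both maps preserve the law of $\theta$.

## 6 Proofs of Auxiliary Lemmas

*Proof of Lemma 4.1.* The case $m=p$ is trivial, so let $m<p$.

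(i) An update replaces $L^{\mathrm T}L$ by $L^{\mathrm T}L-\tfrac34L^{\mathrm T}vv^{\mathrm T}L$. By the choice of $v$, some flagged observation has $\langle v,r\rangle^2\ge\|r\|^2/p$. Put $\Omega=L^{\mathrm T}L+A'^{-2}I_p$. For that observation, the Cauchy–Schwarz inequality gives

$$v^{\mathrm T}L\Omega^{-1}L^{\mathrm T}v\ge\frac{\langle v,Ly\rangle^2}{y^{\mathrm T}\Omega y}\ge\frac{\|r\|^2/p}{\|r\|^2+1}\ge\frac1{2p}.$$

So each update multiplies $\det\Omega$ by at most $1-3/(8p)$. Since $A'^{-2p}\le\det\Omega\le2^p$, there are at most $J$ updates. Each changes $H$ by at most $3\zeta^3\|L\|\le3\zeta^4$ in Frobenius norm.

(ii) We have $\|W_\perp P_S\|_F^2=m-\|WP_S\|_F^2=\|WP_{S^c}\|_F^2\le\zeta^8$. Updates multiply $L$ on the left by contractions, so the two bounds on $L$ in (3) always hold.

By (2), $W-W^*=-W^*W_\perp^{\mathrm T}W_\perp$. Thus initially $H=W^*+\Delta L$ with $\Delta=-W^*P_SW_\perp^{\mathrm T}/\zeta$ and $\|\Delta\|_F\le2\zeta^3$. An update preserves this representation, with

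$$\Delta_{\rm new}=\Delta(I-vv^{\mathrm T})+2(\Delta-\hat D)vv^{\mathrm T},\qquad\|\Delta_{\rm new}\|_F^2\le\|\Delta\|_F^2+4\|(\Delta-\hat D)v\|^2.\tag{5}$$

Consider a round that starts with $\|\Delta\|_F\le3\zeta^3$. Put $t^*=t-\Delta r=W^*y$. Then

$$\nabla\Phi(\Delta)=-\operatorname{ave}\frac{t^*r^{\mathrm T}}{\rho\,(\rho^2+\|t^*\|^2)^{1/2}},$$

and each summand has Frobenius norm at most 1. Let $r^*=Ly_{S^c}$ and $\rho^{*2}=\|r^*\|^2+\zeta^2\|t^*\|^2$. By (2) and (3),

$$\|r-r^*\|\le\zeta^5\|t^*\|\le\zeta^4\rho^*,\qquad\zeta\|t-t^*\|\le3\zeta^4\rho .$$

Hence $|\rho-\rho^*|\le C\zeta^4\rho$. Replacing $(r,\rho)$ by $(r^*,\rho^*)$ therefore changes each summand by at most $C\zeta^4$.

The modified summand changes sign when $y_S$ is negated, so it has mean zero. The batch is independent of the current $(H,L)$. By Chebyshev's inequality, $\|\nabla\Phi(\Delta)\|_F\le C\zeta^4$ outside an event of probability at most $\zeta$. Since $\Delta$ is feasible,

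$$\Phi(\hat D)-\Phi(\Delta)-\langle\nabla\Phi(\Delta),\hat D-\Delta\rangle\le C\zeta^7.\tag{6}$$

The Hessian of $x\mapsto(1+\|x\|^2)^{1/2}$ is at least $(1+\|x\|^2)^{-3/2}I$. For flagged observations and feasible $D$, we have $\|t-Dr\|\le2\rho$ and $\rho^2\le2\|r\|^2$. So the left side of (6) is at least

$$c\operatorname{ave}\,1_{\rm flag}\frac{\|(\hat D-\Delta)r\|^2}{\|r\|^2}\ge\frac{c\kappa}p\|(\hat D-\Delta)v\|^2 .$$

By (5), each update increases $\|\Delta\|_F^2$ by at most $Cp\zeta^7/\kappa$. Over $J$ updates this totals at most $5\zeta^6$. Induction gives (3).

For (4), Chebyshev's inequality over all rounds shows that, outside an event of probability $\lessapprox\zeta$, the returned pair flags a fresh observation with probability at most $2\kappa$.

Fix $\theta$ with $\|L\theta\|>20(m^{1/2}+\|\theta_S\|)$. Since $\|H\|\le2$, Markov's inequality gives $\|z\|\le4p^{1/2}$ and $\|Hz\|\le8m^{1/2}$ with probability at least $7/8$. In that case $\|y\|\le A'$, $\|Lz\|\le1$, and

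$$1+\|Hy\|\le1+2\|\theta_S\|+\tfrac12\|L\theta\|+8m^{1/2}\le\|L\theta\|-1\le\|Ly\| .$$

So $y$ is flagged. The probability in (4) is therefore at most $\tfrac87\cdot2\kappa\le3\kappa$. ∎

*Proof of Lemma 4.2.* Let $y'=\theta+z'$ with independent $z'\sim\mathcal N(0,5I_p)$. Define

$$\nu^2=m+\|y'_S\|^2+\|Ly'_{S^c}\|^2,\qquad\phi^4=E(m^2/\nu^4\mid\theta).$$

Then $0<\phi\le1$, and $\phi$ depends only on $\|\theta_S\|$ and $\theta_{S^c}$. So $\xi=\phi\,O\theta$ is sign symmetric in $(o_k)$.

From $\|\theta_S\|^4\le8(\|y'_S\|^4+\|z'_S\|^4)$ we obtain $\|\xi\|^4\le8(m^2+75m^2)\le(25m)^2$.

Jensen's inequality gives $\phi^2\ge m/E(\nu^2\mid\theta)$. Outside the event in (4), we have $E(\nu^2\mid\theta)\le C(m+\|\theta_S\|^2)$, and so $\|\xi\|^2\ge c\min(\|\theta_S\|^2,m)$. This proves the bound on $\mathcal B_S$.

To compare $E\hat T$ with $T$, define for $s\in[-1,1]$

$$H_s=HP_S+sHP_{S^c},\qquad L_s=LP_{S^c}+sLP_S,\qquad \mathcal T(s)=E\frac{m^2(H_s\theta)^{\otimes4}}{(m+\|H_sy'\|^2+\|L_sy'\|^2)^2}.$$

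Then $E\hat T=\mathcal T(1)$. Negating $\theta_{S^c}$ and $z'_{S^c}$ shows that $\mathcal T$ is even.

By (3), $HP_{S^c}=\Delta LP_{S^c}$. This gives the following bounds.

- The vectors $H_sy'$ and $L_sy'$ are affine in $s$, with norms at most $2\nu$ and slopes at most $3\zeta^3\nu$.
- The vector $H_s\theta$ has norm at most $2(\nu+\|z'\|)$ and slope at most $3\zeta^3(\nu+\|z'\|)$.
- The bracket in the denominator is at least $\nu^2/2$.

Since $\nu\ge1$, the second derivative of the integrand has norm at most $Cm^2\zeta^6(1+\|z'\|)^4$. Evenness now gives $\|\mathcal T(1)-\mathcal T(0)\|_F\lessapprox\zeta^6$.

Next, $H_0=W^*+\Delta LP_S$ is within $C\zeta^8$ of $O$, and both vanish on the range of $P_{S^c}$. Replacing $H_0$ by $O$ in $\mathcal T(0)$ gives exactly $T$, at a cost $\lessapprox\zeta^8$.

Finally, each summand of $\hat T$ has norm at most $\prod_{i=1}^4(m^{1/2}+2\|y^{(i)}-y^{(0)}\|)$, whose second moment is at most $Cp^4$. Chebyshev's inequality completes the proof. ∎

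*Proof of Lemma 4.3.* We have $T(X)=E\{(\xi^{\mathrm T}X\xi)\xi\xi^{\mathrm T}\}$. Let $\Gamma_{kl}=E\xi_k^2\xi_l^2$, so that $\Gamma\succeq0$. By sign symmetry, $T$ acts on diagonal matrices as $\Gamma$ acts on their diagonals, and

$$T(E_{kl})=2\Gamma_{kl}E_{kl}.$$

In particular, $T(I_m)$ is diagonal with entries $d_k=\sum_l\Gamma_{kl}$. Their mean is $\bar d=E\|\xi\|^4/m\le m\mu$.

Let $\Gamma^0$ be $\Gamma$ with its rows and columns centred. It represents $T_0$ on diagonal matrices, so $0\preceq\Gamma^0\preceq\lambda I_m$. Also

$$\Gamma_{kl}=\Gamma^0_{kl}+(d_k+d_l-\bar d)/m.\tag{7}$$

Thus $\operatorname{tr}\Gamma=\operatorname{tr}\Gamma^0+\bar d\le m(\lambda+\mu)$, which proves (i).

The spectral subspace above $\tau$ is spanned by diagonal eigenmatrices and those $E_{kl}$ with $2\Gamma_{kl}>\tau$. For such a pair, (7) gives

$$\Gamma^0_{kl}\ge\tau/2-6\mu\ge0.38\lambda.$$

On the other hand, $(\Gamma^0)^2\preceq\lambda\Gamma^0$ implies, for every $k$,

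$$\sum_{l\ne k}(\Gamma^0_{kl})^2\le\Gamma^0_{kk}(\lambda-\Gamma^0_{kk})\le\lambda^2/4 .$$

Since $2(0.38)^2>1/4$, no index lies in two pairs. ∎

*Proof of Lemma 4.4.* Let $\Pi_d$ be the projection of $\mathbb R^m$ that corresponds to the diagonal part of the subspace, and let $e_k$ be the $k$th coordinate vector. The matrix $\Lambda$ does not depend on the choice of orthonormal basis, and $E_{kl}^2=(o_ko_k^{\mathrm T}+o_lo_l^{\mathrm T})/2$. So $\Lambda$ is diagonal, with

$$\Lambda_{kk}=\|\Pi_de_k\|^2+\tfrac12\,1\{k\text{ is matched}\}.$$

This proves (i).

For (ii), put $X=\Pi(G)$. Its diagonal is $\mathcal N(0,\Pi_d)$. The coefficient of each $E_{kl}$ that occurs is an independent standard normal variable. So $X$ is block diagonal, with one block for each matched pair and one for each unmatched index.

A matched block has eigenvalues $a\pm(b^2+g^2/2)^{1/2}$. Here $a$ and $b$ depend only on the diagonal, $Eb^2\le1$, and $g$ is standard normal and independent of all other entries. Given those entries, consider the values of $|g|$ that put one of these eigenvalues within $\gamma$ of a specified number. They form an interval $[g_1,g_2]$ with

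$$g_2^2-g_1^2\le4\gamma(2|b|+g_1+g_2).$$

This interval has length at most $4\gamma+(8\gamma|b|)^{1/2}$. Hence, outside an event of probability $Cm^2\gamma^{1/2}$, the eigenvalues of every matched block are at least $\gamma$ away from those of all other blocks.

Now let $j,k,l$ be distinct unmatched indices. If $\|\Pi_d(e_j-e_k)\|$ and $\|\Pi_d(e_j-e_l)\|$ were both at most $0.05$, then

$$\|\Pi_d(e_j+e_k+e_l)\|\ge3\sqrt{0.4}-0.1>\sqrt3,$$

which is impossible for a projection. So one of $X_{jj}-X_{kk}$ and $X_{jj}-X_{ll}$ is Gaussian with standard deviation at least $0.05$. Outside an event of probability $Cm^3\gamma$, no three unmatched diagonal entries lie in an interval of length $2\gamma$.

Merge any two unmatched indices whose entries differ by less than $\gamma$. The merged pairs are disjoint, and the resulting blocks have the stated properties. ∎

*Proof of Lemma 4.5.* Work on the events of Lemmas 4.1 and 4.2. The errors in $\hat T$, $\hat T(I_m)$, $\hat\lambda$ and $\hat\mu$ are all $\lessapprox\zeta^6$, which is negligible compared with $\kappa\le\mu$.

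*Case (b).* Here $\lambda\le1100\mu$. Lemma 4.3(i) and $\|\xi\|^2\le25m$ give

$$\sum_kE\xi_k^4\le C'(E\|\xi\|^2+\kappa m)$$

for an absolute constant $C'\ge1$. For $K\ge1$ we have $t^2\le K\min(t^2,1)+t^4/K$. Take $K=2C'$ and use $|\xi_k|\le|\langle u_k,\theta\rangle|$ to obtain

$$E\|\xi\|^2\le2K\mathcal R_S+\kappa m .$$

By Lemma 4.2, $S$ is flat for an absolute constant $C_3$.

*Case (a).* The matrix $\hat T(I_m)$ is within $B^C\zeta^6$ of the diagonal matrix $T(I_m)$. Its largest eigenvalue exceeds its mean eigenvalue by at least $m\hat\mu$. So its largest gap is at least $\kappa$.

*Cases (c)–(e).* Since rules (a) and (b) did not apply, the hypotheses of Lemma 4.3(ii) hold. Let $\Pi$ and $\hat\Pi$ be the spectral projections of $T_0$ and $\hat T_0$ above $\tau$. The choice of $\tau$ and Lemma 4.6 give $\|\hat\Pi-\Pi\|\lessapprox\zeta^6$.

For any orthonormal basis $(G_i)$ of the symmetric matrices of trace zero, $\Lambda=\sum_iG_i\Pi(G_i)$, and likewise for $\hat\Lambda$. So $\|\hat\Lambda-\Lambda\|\lessapprox\zeta^6$ as well.

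- In case (c), $\Lambda\prec I_m/2$, so no index is matched. Then $X_1$ is within $B^C\zeta^6$ of the diagonal matrix $\Pi(X_1)$. As $X_1$ has trace zero and unit Frobenius norm, its largest gap is at least $m^{-3/2}$.
- In case (d), $\hat\Lambda$ is within $B^C\zeta^6$ of the diagonal matrix $\Lambda$, and its largest gap is at least $0.04/m$.
- In case (e), $\Lambda\succeq0.4I_m$. Realize $\sum_ig_iX_i$ as $\hat\Pi(G)$, and apply Lemma 4.4(ii) with $\gamma=c\kappa^2/p^6$. Outside an event of probability $2\kappa$, its conclusion holds and $\|G\|_F\le m\kappa^{-1/2}$. Then $\|\hat\Pi(G)-\Pi(G)\|\lessapprox\zeta^6$.

In each of cases (a), (c), (d) and (e), Lemma 4.6 now applies with a gap of at least $B^{-C}$. It gives a partition of $S$ into sets $S'$ and a corresponding partition of the computed eigenvectors into matrices $V'$. Each $V'$ has $|S'|$ columns and satisfies

$$\Big\|V'V'^{\mathrm T}-\sum_{k\in S'}o_ko_k^{\mathrm T}\Big\|_F\lessapprox\zeta^6 .$$

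For a cut, the matrices $V'$ are $V_+$ and $V_-$. In case (e), they have at most two columns. By (2),

$$\|V'^{\mathrm T}WP_{(S')^c}\|_F\le\|WP_{S^c}\|_F+\|V'^{\mathrm T}OP_{S\setminus S'}\|_F+\|WP_S-O\|_F\le\alpha+B^C\zeta^6 .$$

This proves the lemma. ∎
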